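\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\reals{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\bfx{{\mathbf x}}
\newcommand\bfy{{\mathbf y}}
\newcommand\bfz{{\mathbf z}}
\newcommand\one{{\mathbf 1}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\epsilon{\varepsilon}
\newcommand\LP{\mathrm{LP}}

\begin{document}
\title[Codes below the LP optimum]{Bounds on low-rate codes below the
linear programming optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We improve the spectral bound of Barg and Nogin of degree $k=\tau n$ for
binary codes, binary codes of a fixed relative weight, and spherical codes.
The result holds when $\tau$ is below a small constant and the length $n$
exceeds a fixed power of $1/\tau$. In this range the new bound is smaller than
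the optimum of Delsarte's linear program by a factor of at least
$\exp(cn\tau^{5/2}/\sqrt{\log(1/\tau)})$. A code close to that optimum would
have an oscillating distance distribution, and we exclude such oscillations by
studying sums of many code points.
\end{abstract}
\maketitle

\subsection*{1. Introduction.}
Let $X$ be the binary Hamming space, the Johnson space, or the sphere,
realized as a set of unit vectors in $\reals^n$. We ask for the largest size
$M$ of a code $C\subset X$ in which distinct points have inner product at most
$s$. Delsarte's method \cite{del} bounds $M$ by the optimum $\LP(X,s)$ of a
linear program. Feasible solutions of this program gave the bounds of
McEliece, Rodemich, Rumsey and Welch \cite{mrrw}, of Kabatiansky and
Levenshtein \cite{kl}, and of Levenshtein \cite{lev}. Barg and Nogin \cite{bn}
derived the same exponents from one theorem about the largest eigenvalue of a
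tridiagonal matrix. These exponents were first lowered in 2026, by OpenAI
\cite{oai} and, for binary codes, by Alrabiah and Guruswami \cite{ag}; see
also \cite{barg,gjl}. Salmon \cite{sal1,sal2} then found the exact exponent of
$\LP(X,s)$ for the Hamming space and the sphere, so further progress there has
to use more than the Delsarte inequalities. Strict improvements of the binary
Delsarte bound by means of congruences appear in \cite{ick}, and the Euclidean
packing problem is taken up in \cite{bce}.

Here we prove that in each of the three spaces, the relative weight being
fixed in the Johnson case,
\begin{equation}\label{eq:intro}
 M\le \LP(X,s)\,\exp\Big(-\frac{c\,n s^5}{\sqrt{\log(1/s)}}\Big)
 \qquad (n^{-c}\le s\le s_0),
\end{equation}
where $c,s_0>0$ depend only on the family of spaces. Thus the exponent of the
linear program is lowered by a power of $s$, and the estimate extends to a
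range in which codes have subexponential size. We know of no earlier bound of
this kind. The constants are small, and nothing is claimed for $s>s_0$.

The proof combines a contour integral with an argument from additive
combinatorics. Potential theory was brought to Delsarte's problem by Salmon
\cite{sal1,sal2}, and our lower bound on $\LP(X,s)$ follows his idea of
locating the absolute mass of a feasible polynomial. The additive step is a
real-variable relative of the approximate duality problem of Ben-Sasson and
Zewi \cite{bz}. Iterated sums were applied to that problem in \cite{blz}, and
polynomial bounds over ${\mathbb F}_2$ were recently obtained in \cite{lee}.
We need only a relaxed form, with matrices of small factorization norm in
place of rectangles, and we prove it directly.

\subsection*{2. A bound on the code size}
Let $X=X_n\subset S^{n-1}$ be a family of distance-transitive spaces whose
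zonal functions are polynomials in $t=(\bfx,\bfy)$. Let $\mu$ be the
distribution of $t$ and let $G_p$ be the zonal polynomial of degree $p$, with
$G_p(1)=1$. Put $N_p=1/\int G_p^2\,d\mu$. Denote by $S_k$ the tridiagonal
matrix of multiplication by $t$, compressed to polynomials of degree $\le k$,
in the orthonormal basis. Its diagonal entries are $b_j$ and its off-diagonal
entries are $a_j$. The result to be improved is the following.

\begin{theorem}\cite[Theorem 2]{bn}\label{thm:bn}
If distinct points of a code have inner product at most
$\lambda_{\max}(S_{k-1})$, then
$M\le 4a_k\sqrt{N_kN_{k+1}}/(1-\lambda_{\max}(S_k))$.
\end{theorem}

We make two assumptions, which are verified in Section 3.

\smallskip\noindent
(A) There is a real analytic function $I(t)=t^2/2-\kappa t^3/6+\cdots$ near
$0$, with either $\kappa>0$ or $I$ even, such that every Taylor coefficient in
$\rho$ of
$$
 K_\rho(t)=\exp n\big(I(\rho)+(t-\rho)I'(\rho)\big)
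$$
is a positive semidefinite kernel on $X$. We also write
$K_\rho(t)=e^{n(t\beta-\Lambda(\beta))}$, where $\beta=I'(\rho)$ and
$\Lambda(\beta)=\beta^2/2+O(\beta^3)$ is the Legendre transform of $I$.

\smallskip\noindent
(B) For small $j/n$ we have $a_j^2=a^2(j/n)+O(1/n)$ and $b_j=b(j/n)+O(1/n)$.
Here $a^2(\tau)=\tau+O(\tau^2)$ and $b(\tau)=\kappa\tau+O(\tau^2)$ are
analytic, and $b=0$ if $I$ is even. With $z(v)=b+v+a^2/v$, there is a function
$P$, holomorphic for $|v|\le a$, such that
\begin{equation}\label{eq:P}
 I'(z(v))=P(v)+P(a^2/v)\quad(|v|=a),\qquad P(0)=0,\qquad a^2P'(0)=\tau .
\end{equation}

\smallskip
Put $\lambda=\lambda(\tau)=b+2a$ and $\lambda_-=b-2a$. Let $y(\tau)<1$ solve
$b+a(y+1/y)=1$, and let $H(\tau)=-2\int_0^\tau\log y(\sigma)\,d\sigma$.
Logarithms are natural. For $k=\tau n$, Theorem \ref{thm:bn} gives the
exponent $H(\tau)$ at the threshold $\lambda(\tau)$. Set
$$
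 \ell=\log(1/\tau),\qquad
 R(\tau)=H(\tau)-(1+\kappa)\tau^2+\kappa\tau^{5/2}\ell .
$$

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and {\rm(B)}. There are $c,\tau_0,A>0$, depending only on the
family, such that for $0<\tau\le\tau_0$ and $n\ge\tau^{-A}$ every code in $X$
with inner products at most $\lambda(\tau)$ satisfies
$$
 \frac1n\log M\le R(\tau)-c\,\tau^{5/2}\ell^{-1/2}.
$$
\end{theorem}

Theorem \ref{thm:lp} below shows that the linear program cannot go under
$R(\tau)-O(\tau^3\ell)$.

From now on $k=\tau n$. The symbols $O$ and $o$ refer to $\tau\to0$, uniformly
in $n\ge\tau^{-A}$, and their constants do not depend on $A$. We write
$x\lesssim x'$ for $x\le n^{O(1)}x'$, and $x\prec x'$ for
$x\lesssim\exp(-n\tau^{O(1)})x'$. The constant $A$ is chosen last, so that
each factor $\exp(-n\tau^{O(1)})$ that occurs is at most $e^{-\sqrt n}$.

Define functions of $v$ by
$$
 \beta=2P,\qquad I'(\rho)=\beta,\qquad U=\int_a^v(z-\rho)\,d\beta,\qquad
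 V=z\beta-\Lambda(\beta)-U .
$$
Then $dV=\beta\,dz$. The first lemma lists the properties that we need.

\begin{lemma}\label{lem:U}
{\rm(a)} If $|v|=a$ and $t$ is real, then
$|K_{\rho(v)}(t)|=e^{n\Re U(v)}K_{z(v)}(t)$. Moreover $\Re V=I(z)$ on this
circle.

{\rm(b)} There are functions $E_i=1+O(\tau+|v|^2)$, analytic in $(v,\tau)$
near $(0,0)$ and even in $v$ if $I$ is even, such that
$$
 \rho=2ve^{\kappa v/2}E_1,\qquad vU'=2(a^2-v^2)E_2,\qquad
 U=2\tau\log(v/a)+(a^2-v^2)E_3 .
$$

{\rm(c)} If $|v|<a$ and $1/2\le|z|\le2$, then
$$
 \Re V=H(\tau)+2\tau\log|z|+\tau^2\Re\big(\kappa(1-z^{-1})+1-z^{-2}\big)+O(\tau^3).
$$
\end{lemma}

\begin{proof}
On $|v|=a$ we have $\Re\beta=I'(z)$. Hence
$\Lambda(\Re\beta)-\Re\Lambda(\beta)$ has differential $\Re dU$ along the
circle, and it vanishes at $v=a$. This proves (a).

The function $P$ is the part with positive powers of the Laurent series of
$I'(z(v))$ on a fixed circle. So it is analytic in $(v,\tau)$ and equals
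$I'(v)$ at $\tau=0$. At $\tau=0$ this gives $\rho=2v+\kappa v^2+O(v^3)$ and
$vU'=-2v^2+O(v^4)$. By \eqref{eq:P}, $vU'=2\tau$ at $v=0$. At $v=\pm a$ we
have $\rho=z$, so the analytic functions $vU'$ and $U-2\tau\log(v/a)$ vanish
there. Division by $a^2-v^2$ proves (b).

For (c), differentiate $\Re V$ in $\tau$ at fixed $z$, as in \cite{br}. The
derivative is harmonic off $[\lambda_-,\lambda]$ and is $2\log|z|+O_\tau(1)$
at infinity. It is bounded near the segment, because it equals
$\Re(\partial_\tau V-\beta\,\partial_\tau z)$ with derivatives at fixed $v$.
It vanishes on the segment by (a). Therefore it equals
$$
 2\log|a/v|=2\log|z/a|-2\tau\Re(\kappa z^{-1}+z^{-2})+O(\tau^2).
$$
At $z=1$ the left side is $H'(\tau)$. Since $\Re V\to0$ as $\tau\to0$,
integration gives (c).
\end{proof}

Next we construct the weight of the contour integral. Let
$$
 \epsilon=\tau\ell,\quad \eta=\tau^{20},\quad u=c_0\tau^2/\ell,\quad
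 r_-=\tau(1-\epsilon/10),\quad r_+=\tau(1+\epsilon),
$$
where $c_0\in[0,1]$ is a constant. The construction will be used twice, first
with $c_0=0$ and then with $c_0>0$. Fix a smooth even function $\chi$ with
$0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Let
$B_1,B_2$ be holomorphic in $|v|<a$ and real on the real axis, with boundary
values
$$
 \Re B_1=\phi(\theta):=u\,\chi(z(v)/\sqrt u),\qquad
 \Re B_2=\eta\,\chi(\theta/\tau^2)\qquad(v=ae^{i\theta},\ |\theta|\le\pi).
$$
If $c_0=0$ we take $\phi=0$. Otherwise $\phi$ is supported within $O(a)$ of
$\pm\pi/2$, and its mean $\bar\phi$ has order $\tau^{5/2}\ell^{-3/2}$. Put
$B=B_1+B_2$ and
\begin{gather*}
 m_0=\kappa\tau^3\Big(\frac v{a^2}-\frac1v\Big)
   +\tau^4\Big(\frac{v^2}{a^4}-\frac1{v^2}\Big)-\delta_0\log\frac va,\qquad
 \delta_0=\frac{2\kappa\tau^3}a+\frac{4\tau^4}{a^2},\\
 m=(1-\epsilon)m_0+B-aB'(a)\log\frac va,\qquad \psi=vm',\qquad g=m-U .
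\end{gather*}
On $|v|=a$ we have $\Re m_0=0$ and $\Re m=\Re B$.

The Poisson formula gives the following facts, in which $\tau/2\le r\le a$. As
a function of $v/a$, $B_1$ has derivatives $O(\bar\phi)$ at any fixed distance
from $\pm i$. It is even if $I$ is even, and
$$
 aB_1'(a)=-(1+o(1))\bar\phi,\qquad
 B_1(r)-B_1(-r)=O\big(\bar\phi\, r(a^2-r^2)/a^3\big).
$$
The derivatives of $B_2$ in $v/a$ of order at most $4$ are $O(\tau^{12})$, so
$B_2$ is absorbed by the error terms below. Its purpose is to break ties:
$B_2(a)=\eta$, $B_2(r)-B_2(-r)\ge\tau^{O(1)}$, and $vB_2'$ is nonnegative at
$a$ and at most $-\tau^{O(1)}$ at $-a$. It follows that
\begin{equation}\label{eq:psi}
\begin{gathered}
 \psi(a)=0,\qquad \psi(-a)\le-\tau^{O(1)},\\
 \psi(\pm r)=\psi(\pm a)+O(\tau)(a^2-r^2)=O(\tau^2).
\end{gathered}
\end{equation}
For the second relation, note that $\psi(-a)=-(4\kappa+o(1))\tau^{5/2}$ if
$\kappa>0$, while only $B_2$ contributes if $I$ is even. We also have
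$\Re m=O(\tau^2)$ for $\tau/2\le|v|\le a$, and $\Im\psi=O(\tau)\Im v$ for
$\tau/2\le|v|\le2\tau$. The coefficient of $-\log(v/a)$ in $m$ is
\begin{equation}\label{eq:delta}
 \delta=2\kappa\tau^{5/2}-(1+o(1))\bar\phi+O(\tau^3).
\end{equation}

Choose $\vartheta\in[0,2)$ so that $n(2\tau+\delta)+\vartheta$ is an odd
integer. Then $h=e^{ng}(v/a)^{-\vartheta}$ is single-valued, positive on
$(0,a]$ and negative on $[-a,0)$. For a function $f$ of $\rho$ let
$$
 L(f)=\frac1{2\pi i}\oint f(\rho(v))\,h(v)\,\frac{dv}v ,
$$
over any circle $|v|=r\le a$. Finally, put
$\Gamma_t=t\beta-\Lambda(\beta)+g$, so that
$$
 K_\rho(t)e^{ng}=e^{n\Gamma_t},\qquad v\Gamma_t'=(t-z)v\beta'+\psi .
$$

\begin{lemma}\label{lem:saddle}
{\rm(a)} On $[r_-,a]$ the function $\alpha=-g'\rho/\rho'$ satisfies
$\alpha(a)=0$, $\alpha\le3\tau$ and $\alpha'\le-\tau^{O(1)}$. For
$0\le p\le p_*:=n\alpha(r_-)$ define $r_p$ by $\alpha(r_p)=p/n$. The maximum
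$q_p$ of $|\rho^pe^{ng}|$ on $|v|=r_p$ is attained at $v=r_p$, and
$L(\rho^p)\gtrsim q_p$ for integer $p$.

{\rm(b)} There is $t_-<\lambda_-$ with the following property. For
$-1/2\le t\le t_-$ there is $r(t)\in[3\tau/2,a]$, with $|t|r(t)=O(\tau)$, such
that the maximum $q(t)$ of $|e^{n\Gamma_t}|$ on $|v|=r(t)$ is attained at
$v=-r(t)$, and
$$
 -L(K_\rho(t))\gtrsim q(t)\ge e^{nI(\lambda_-)} .
$$

{\rm(c)} For $r_-\le r\le a$ and $t\ge t_-$,
$$
 g(r)\ge\eta,\qquad \Re g(-r)\ge(a-r)^2,\qquad
 \frac d{dr}\Re\Gamma_t(-r)\le-\tau^{O(1)}(a-r).
$$
\end{lemma}

\begin{proof}
We use Laplace's method in the following form. Suppose that on a circle the
exponent, divided by $n$, is stationary at a real point, and that its real
part drops by at least $\tau^{O(1)}\theta^2$ at angular distance $\theta$ from
that point. Its first three angular derivatives are at most $\tau^{-O(1)}$.
Hence the integral equals its Gaussian approximation up to a relative error
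$\tau^{-O(1)}n^{-1/2}$, and it has the sign of $h$ at that point.

(a) Lemma \ref{lem:U}(b) and \eqref{eq:psi} give
$\alpha(r)=2(a^2-r^2)(1+O(r))$. Fix $r$ and let $f=\alpha(r)\log\rho+g$, so
that $f'(r)=0$. Put $f_o=\frac12(f(r)-\Re f(-r))$. Then
\begin{equation}\label{eq:circle}
 \Re f(re^{i\theta})=f(r)-f_o(1-\cos\theta)
 -2r^2\Big(1-(1-\epsilon)\frac{\tau^4}{r^4}+O(r)\Big)\sin^2\theta .
\end{equation}
To see this, expand $f-B_1$, less its logarithmic term, in powers of $v$. The
coefficient of $v^2$ is $1+O(\tau)$ and that of $v^{-2}$ is
$-(1-\epsilon)\tau^4$. For $j\ge3$, $\cos j\theta$ differs from $1$ or from
$\cos\theta$, according to parity, by at most $j^2\sin^2\theta$. The function
$B_1$ adds $O(ur^2/a^2)=O(r^3)$ to the coefficient of $\sin^2\theta$. This
follows from its derivative bounds if $r\le a/2$ or $|\sin\theta|\le1/2$, and
from $0\le\Re B_1\le u$ otherwise.

The odd part of $B_2$ contributes at least $\tau^{O(1)}$ to $f_o$. The rest of
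$f_o$ is zero if $I$ is even. If $\kappa>0$, it is
$$
 \kappa r(a^2-r^2)\Big(1-(1-\epsilon)\frac{\tau^2}{r^2}+O(r)\Big),
$$
where the main terms come from $\alpha\kappa v/2$ and from $m_0$. This bracket
and the one in \eqref{eq:circle} are at least $\epsilon/3$, because
$r\ge r_-$ and $\epsilon/\tau\to\infty$. So Laplace's method applies. By
harmonicity $f''(r)\ge\tau^{O(1)}$, and differentiation of
$\alpha\rho'/\rho+g'=0$ gives the bound on $\alpha'$.

(b) We claim that the imaginary part of
$$
 (z-\lambda_-)v\beta'-\psi=(v+a)^2\beta'-\psi
$$
is nonnegative in the upper half of the annulus $\tau/2\le|v|\le a$. It
vanishes on the real axis and is $(4a+O(\tau))\Im v$ on the inner arc. On the
outer arc it equals $(z-\lambda_-)\Im(v\beta')+\partial_\theta\Re B$. The
first term is nonnegative. On the support of the second term the first is at
least $\tau\sin\theta$, while the second is $o(\tau)\sin\theta$. The maximum
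principle proves the claim.

Since $\Im(v\beta')\ge\Im v$ in this half-annulus, for $t<\lambda_-$ we obtain
$$
 \partial_\theta\Re\Gamma_t(re^{i\theta})\ge(\lambda_--t)\,r\sin\theta
 \qquad(0\le\theta\le\pi).
$$
So the maximum on each circle is at $-r$. By harmonicity, the second
derivative of $\Re\Gamma_t(-r)$ in $\log r$ is at least $(\lambda_--t)r$.

A point $v<0$ is stationary for $\Gamma_t$ when $t=z-\psi/(v\beta')$. Let
$t_-$ be the value of this expression at $-a$. By \eqref{eq:psi},
$t_-\le\lambda_--\tau^{O(1)}$. The value at $-3\tau/2$ is $-2/3+O(\tau)$.
Hence a stationary point $-r(t)$ exists in the stated range, and
$|t|r(t)=O(\tau)$. Laplace's method gives the bound on $L$. By convexity,
$q(t)=\min_r|e^{n\Gamma_t(-r)}|$, which decreases in $t$. Therefore
$q(t)\ge q(t_-)=K_{\lambda_-}(t_-)\ge e^{nI(\lambda_-)}$.

(c) We have $g(a)=\eta$ and $\Re g(-a)=0$. At $v=\pm r$ we have
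$vg'\le-(a^2-r^2)$, by Lemma \ref{lem:U}(b) and \eqref{eq:psi}. This gives the
first two claims. The third follows for $t=t_-$ from the convexity just
proved, and increasing $t$ adds a positive multiple of the decreasing function
$\beta(-r)$.
\end{proof}

For $p>p_*$ put $r_p=r_-$ and $q_p=q_{p_*}\rho_*^{\,p-p_*}$, where
$\rho_*=\max_{|v|=r_-}|\rho|$. Then $|\rho^pe^{ng}|\le q_p$ on $|v|=r_p$ for
every $p\ge0$.

Now let $C$ be a code whose inner products lie in $[-1/2,s]$, where
$s=\lambda-\tau^3$. Let $\E$ denote the average over all ordered pairs of its
points. For a complex matrix $W$ on $C\times C$, the factorization norm
$\gamma_2(W)$ is the least value of $\max\|e_\bfx\|\max\|e'_\bfy\|$ over the
representations $W(\bfx,\bfy)=\langle e_\bfx,e'_\bfy\rangle$ in a Hilbert
space. Products of matrices are entrywise. Define
$$
 \sum_{p\ge0}\Psi^W_p\rho^p=\E[WK_\rho(t)],\qquad
 \Phi^W(\rho)=\E[W\one_{t_-<t\le s}K_\rho(t)],\qquad
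 \Sigma^W=\sum_{p\ge0}|\Psi_p^W|q_p .
$$
The superscript is omitted when $W\equiv1$. Let
$$
 Q=\max_{[\lambda_-,\lambda]}\Phi,\qquad T=\E[\one_{t\le t_-}q(t)],\qquad
 D=\frac1M\max_{|v|=r_+}|e^{n\Gamma_1}| .
$$

\begin{lemma}\label{lem:master}
We have
\begin{equation}\label{eq:D}
 \frac1n\log(MD)=R(\tau)-\big(\tfrac12+o(1)\big)\ell\bar\phi+O(\tau^3\ell^2).
\end{equation}
Suppose that $|\Phi(\rho)e^{ng}|\le1$ at the points of $|v|=a$ where $\phi>0$.
Then $1+Q+T\lesssim D$. If $\phi=0$, then also $\Sigma^W\lesssim D$ whenever
$\gamma_2(W)\le1$.
\end{lemma}

\begin{proof}
On $|v|=r_+$ we have $\Im(v\Gamma_1')=(2+O(\tau))\Im v$, so the maximum in $D$
is attained at $r_+$. At the point $v=\tau+O(\tau^2)$ where $z=1$, we have
$\Gamma_1-m=V=H(\tau)$. Between this point and $r_+$ the derivative
$(1-z)\beta'$ of $\Gamma_1-m$ is $O(\epsilon)$. Hence
$\Gamma_1(r_+)=H(\tau)+m(r_+)+O(\tau\epsilon^2)$, and \eqref{eq:delta} gives
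\eqref{eq:D}.

Let $|W|\le1$ entrywise. The rest of the proof uses the identity
\begin{equation}\label{eq:id}
 \sum_p\Psi_p^W\rho^p=\Phi^W(\rho)+\E[W\one_{t\le t_-}K_\rho(t)]
 +\E[W\one_{t=1}]K_\rho(1).
\end{equation}
Each term will be integrated over its own circle, of radius $r_p$, $a$, $r(t)$
or $r_+$, respectively. On the circle $|v|=a$,
\begin{equation}\label{eq:outer}
 |\Phi^W(\rho)e^{ng}|\le1+Q\qquad\text{if $W\equiv1$ or $\phi=0$.}
\end{equation}
Outside the arc $|\theta|\le\tau^2$ this follows from Lemma \ref{lem:U}(a) and
the hypothesis. On that arc $z\ge s+\tau^3/2$. Since
$\partial_\rho\log K_\rho(t)=n(t-\rho)I''(\rho)$, we get
$\Phi(z)\le e^{-n\tau^6/10}\Phi(s)$ there, which compensates for the factor
$e^{n\eta}$. Below we stay in the two cases of \eqref{eq:outer} and write
$Z=1+Q+T+D$.

\smallskip
{\em High degrees.} Let $W$ be positive semidefinite with diagonal at most
$1$, so that $\Psi_p^W\ge0$ by (A). Put
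$$
 \rho_0=\rho(\tau),\qquad p_0=\lfloor n\alpha(\tau)\rfloor,\qquad
 l_p=\rho_0^{-p}L(\rho^p)\quad(p\in{\mathbb Z}).
$$
For $p\le p_*$ we have $\frac d{dp}\log q_p=\log\rho(r_p)$, and
$\rho_*\le(1-\epsilon/20)\rho_0$. Therefore $q_p\rho_0^{-p}$ increases for
$p\le p_0$, and
\begin{equation}\label{eq:peak}
 q_0+\sum_{p>p_*}q_p\rho_0^{-p}\prec l_{p_0}.
\end{equation}
Integration over $|v|=a$ gives $|l_p|\lesssim2^pq_0$ for $p<0$. Thus
$\sum_{p\notin[0,p_*]}|l_p|\le l_{p_0}/2$.

Let $Y=\max_{p\ge p_0}\Psi_p^W\rho_0^p$ be attained at $p_0+j$. Multiply
\eqref{eq:id} by $(\rho_0/\rho)^j$ and apply $L$. Since $|\rho|\ge\rho_0$ on
the circles used for the right side,
$$
 \sum_p\Psi_p^W\rho_0^p\,l_{p-j}\lesssim Z .
$$
The terms with $0\le p-j\le p_*$ are nonnegative, and one of them is
$Yl_{p_0}$. The other terms with $p\ge p_0$ have total absolute value at most
$Yl_{p_0}/2$. In the remaining terms $p<\min(p_0,j)$, so that
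$|l_{p-j}|\lesssim q_0\le q_p\rho_0^{-p}$. Hence
$Yl_{p_0}\lesssim Z+\Sigma^W$, and \eqref{eq:peak} gives
$$
 \sum_{p>p_*}\Psi_p^Wq_p\prec Z+\Sigma^W .
$$

\smallskip
{\em Low degrees.} Apply $L$ to \eqref{eq:id} itself. The last estimate and
Lemma \ref{lem:saddle}(a) give $\Sigma^W\lesssim Z$. When $\phi=0$, this
extends by polarization to all $W$ with $\gamma_2(W)\le1$. For $W\equiv1$, the
pairs with $t\le t_-$ contribute negatively to the right side, by Lemma
\ref{lem:saddle}(b). So $\Sigma+T\lesssim1+Q+D$. As
$\Sigma\ge q_0=e^{n\eta}$, it follows that
\begin{equation}\label{eq:ST}
 1+\Sigma+T\lesssim Q+D .
\end{equation}

\smallskip
{\em Interior values.} Let $r_-\le|v|\le a-1/n$. Integrate \eqref{eq:id},
evaluated at $\rho(\zeta)$, against $h(\zeta)\,d\zeta/(\zeta-v)$ over a small
circle, and move each term to its own circle. A circle whose radius is at
distance less than $1/n$ from $|v|$ is replaced by the circle of radius
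$|v|-1/n$, which changes the bounds by a constant factor. Collecting the
residues at $v$, we get
\begin{equation}\label{eq:cauchy}
\begin{gathered}
 \Phi^W(\rho(v))={\sum_p}'\,\Psi_p^W\rho(v)^p-\E'[WK_{\rho(v)}(t)]+{\mathcal E},\\
 |{\mathcal E}|\lesssim e^{-n\Re g(v)}(Z+\Sigma^W).
\end{gathered}
\end{equation}
The primes restrict to those powers, and those pairs with $t\le t_-$ or $t=1$,
whose circle surrounds $v$. For $|v|<r_-$ the formula holds with
${\mathcal E}=0$, since it is then \eqref{eq:id}.

It remains to show that $Q\le D$. The function $\rho$ maps $[-a,a]$ onto
$[\lambda_-,\lambda]$, and $\Phi$ decreases beyond $s$. So
$Q=\Phi(\rho(v^*))$ with $-a\le v^*\le a-\tau^3/3$. Take $v=v^*$ if
$v^*\ge-a+\eta/100$, and $v=-a+\eta/50$ otherwise. Then
$\Phi(\rho(v))\ge e^{-n\eta/2}Q$, because $|\partial_v\log K_\rho(t)|\le2n$
for the pairs counted in $\Phi$. If $|v|\ge r_-$, Lemma \ref{lem:saddle}(c)
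also gives $Q\prec\Phi(\rho(v))e^{n\Re g(v)}$.

Use \eqref{eq:cauchy} with $W\equiv1$. For real $v$ the kernel is positive and
$|\rho(v)|\le\rho(|v|)$. So $|\rho(v)|^p\le e^{-n\eta}q_p$ whenever
$r_p\ge|v|$, and
$$
 \Phi(\rho(v))\le e^{-n\eta}\Sigma+|{\mathcal E}| .
$$
If $Q>D$, then $Z+\Sigma\lesssim Q$ by \eqref{eq:ST}. Both terms on the right
are then $\prec\Phi(\rho(v))$, which is impossible.
\end{proof}

Thus a gain follows if the distance distribution does not oscillate at the
frequencies where $\phi>0$. The next two lemmas prove this for large codes. In
both of them we take $c_0=0$ and assume that
\begin{equation}\label{eq:large}
 \log M\ge n(R(\tau)-\tau^{5/2}).
\end{equation}
By Lemma \ref{lem:master}, the quantities $Q,T,D$, and $\Sigma^W$ for
$\gamma_2(W)\le1$, are then at most $e^{3n\tau^{5/2}}$. Also
$K_{\lambda_-}(t)\ge e^{nI(\lambda_-)}=e^{(2+o(1))k}$ for $t\le\lambda_-$.
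With Lemma \ref{lem:saddle}(b) this gives
\begin{equation}\label{eq:tail}
 \E\one_{t\notin(\lambda_-,s]}\le(Q+T)e^{-nI(\lambda_-)}+1/M\le e^{-k}.
\end{equation}
Fix $v_0$ with $|v_0|=a$, $\Im v_0>0$ and $|z(v_0)|\le\tau/\sqrt\ell$. Put
$$
 \beta_0=\beta(v_0)=(2+o(1))ia,\qquad \xi=\Re\beta_0=I'(z(v_0))=o(\tau),\qquad
 \Theta(\bfx,\bfy)=e^{n\beta_0(\bfx,\bfy)} .
$$

\begin{lemma}\label{lem:nolattice}
Assume \eqref{eq:large}. There is an absolute constant $c_1\in(0,1)$ such that
$|\E[\Theta W]|\le e^{-c_1k}$ whenever $\gamma_2(W)\le1$ and
$\gamma_2(\Theta W)\le1$.
\end{lemma}

\begin{proof}
We first show that every $W$ with $\gamma_2(W)\le1$ satisfies
\begin{equation}\label{eq:crude}
 |\Phi^W(\rho(v))|\le e^{o(k)}\max\big(1,e^{n\Re U(v)}\big)
\end{equation}
if $|v|\le0.3a$, or if $|v|\le0.9a$ and $\Re\beta(v)=\xi$. In
\eqref{eq:cauchy}, the error $\mathcal E$ obeys this bound because
$\Re m=o(\tau)$. The powers that occur satisfy $|\rho(v)|^p\le e^{o(k)}q_p$,
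because $|\rho(v)|\le(1+O(a))\rho(r_p)$ and $p_*\le3k$. The diagonal occurs
only for $|v|\le r_+$, and then contributes at most $e^{3k}/M\le1$.

For the pairs with $t\le t_-$ and $r(t)\ge|v|$ it suffices to check that
$|K_{\rho(v)}(t)|\le e^{o(k)}q(t)$. If $\Re\beta=\xi$, the left side is at
most $e^{(2+o(1))k}$, which is enough. If $|v|\le0.3a$, use
$$
 \tfrac1n\log|K_{\rho(v)}(t)|=2\Re(tv-v^2)+o(\tau).
$$
Since $|t|\ge4|v|$, the main term is largest at the negative point of the
circle through $v$. Finally,
$K_{\rho(-|v|)}(t)\le K_{\rho(-r(t))}(t)\le q(t)$. This proves
\eqref{eq:crude}.

Now consider the entire function
$$
 f(\zeta)=e^{-2na^2\zeta^2}\,
 \E\big[\Theta W\one_{t_-<t\le s}\,e^{2na\zeta t}\big].
$$
Apply \eqref{eq:crude} to $\Theta W$ at the point where $\beta(v)=2a\zeta$.
Since $\Re U<0$ for $|v|\le0.3a$, we get $|f(\zeta)|\le e^{o(k)}$ for
$|\zeta|\le1/4$. Next let $1/8\le x\le1/4$, and apply \eqref{eq:crude} to $W$
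at the point where $\beta(v)=\beta_0-2iax$. There $v=ia(1-x+o(1))$ and
$\Re U>0$, so
\begin{align*}
 \tfrac1k\log|f(-ix)|&\le2x^2-2(1-x)^2+\big(2\log(1-x)+1+(1-x)^2\big)+o(1)\\
 &=x^2+2x+2\log(1-x)+o(1)\le-\tfrac23x^3+o(1).
\end{align*}
The two-constants theorem in the disc $|\zeta|<1/4$, slit along
$[-i/4,-i/8]$, gives $|f(0)|\le e^{-2c_1k}$ for a small absolute $c_1$. By
\eqref{eq:tail}, $|f(0)-\E[\Theta W]|\le e^{-k}$.
\end{proof}

\begin{lemma}\label{lem:dual}
Assume \eqref{eq:large}. There is an absolute constant $c_2\in(0,1)$ such that
$$
 |\E\Theta|\le e^{-c_2n\tau^2/\ell}\,(\E|\Theta|^2)^{1/2}.
$$
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform measure on $C$. For $\bfy\in C$ and $\bfz\in\reals^n$
put
$$
 e_\bfy(\bfz)=e^{n\beta_0(\bfz,\bfy)},\qquad
 \hat f(\bfy)=\int f\,e_\bfy,\qquad
 \hat\nu(\bfy)=\int e_\bfy\,d\nu,\qquad
 N(\bfy)^2=\int|e_\bfy|^2d\nu .
$$
Then $|\hat\nu|\le N$ and $N=e^{o(k)}$. Let $\sigma=c_1/2$ and
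$J=\lceil3\ell/(\sigma\tau)\rceil$. Let $f_0$ be the centered Gaussian density
with variance $\tau/n$ in each coordinate, and let
$d_j=e^{-j\sigma k}\max f_0$. We add one random code point at a time and
discard the part where the density has not fallen:
$$
 Z_j=\{f_j*\nu>d_{j+1}\},\qquad f_{j+1}=(f_j*\nu)(1-\one_{Z_j}).
$$
By induction $f_j\le d_j$ and $f_j\le f_0*\nu^{*j}$. Moreover
$$
 \int(f_0*\nu^{*j})|e_\bfy|^2=\gamma^2N(\bfy)^{2j},\qquad
 \gamma=e^{n\tau\xi^2}=e^{o(k)} .
$$

The discarded part defines the matrix
$$
 W_j(\bfx,\bfy)=N(\bfy)^{-j-1}\int f_j(\bfz)\one_{Z_j}(\bfz+\bfx)\,
 e_\bfy(\bfz)\,d\bfz .
$$
The integral is an inner product in $L_2(f_j\,d\bfz)$, so
$\gamma_2(W_j)\le e^{o(k)}$. A translation of the variable gives
$$
 (\Theta W_j)(\bfx,\bfy)=N(\bfy)^{-j-1}\int f_j(\bfz-\bfx)\,
 \one_{Z_j}(\bfz)e_\bfy(\bfz)\,d\bfz .
$$
In $L_2(d\bfz)$ we have $\|f_j\|^2\le d_j$ and
$\|\one_{Z_j}e_\bfy\|^2\le\gamma^2N(\bfy)^{2j+2}/d_{j+1}$. Hence
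$\gamma_2(\Theta W_j)\le\gamma e^{\sigma k/2}$. Both norms are at most
$e^{\sigma k}$, and they do not change when columns are multiplied by numbers
of modulus one. Lemma \ref{lem:nolattice} therefore yields
$$
 \E_\bfy\big|\E_\bfx\Theta W_j\big|\le e^{-\sigma k}.
$$

By construction
$\hat f_j\hat\nu/N^{j+1}=\hat f_{j+1}/N^{j+1}+\E_\bfx\Theta W_j$. Iterating,
we obtain
$$
 |\hat f_0|\,(|\hat\nu|/N)^J\le|\hat f_J|/N^J+\sum_{j<J}|\E_\bfx\Theta W_j| .
$$
Here $|\hat f_0|=|e^{n\tau\beta_0^2/2}|=e^{o(k)}$, and
$|\hat f_J|/N^J\le\gamma(\int f_J)^{1/2}$ by the Cauchy--Schwarz inequality.
The mass of $f_J$ outside the ball of radius $J+1$ is at most the mass of
$f_0$ outside the unit ball, which is less than $e^{-n}$. The mass inside is
at most $d_J$ times the volume of the ball, and so at most
$$
 e^{-J\sigma k}\big(e(J+1)^2/\tau\big)^{n/2}\le e^{-3n\ell+2n\ell}\le e^{-n}.
$$
Thus $\E_\bfy(|\hat\nu|/N)^J\le e^{-\sigma k/2}$. By H\"older's inequality,
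$$
 |\E\Theta|\le\E_\bfy|\hat\nu|\le e^{-\sigma k/(2J)}(\E_\bfy N^2)^{1/2},
$$
and we may take $c_2=\sigma^2/7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $\tau$ by $\tau+\tau^3$ changes $R$ by $O(\tau^3\ell)$ and raises
$\lambda$ by $(1+o(1))\tau^{5/2}$. So we may assume that the inner products
are at most $s=\lambda-\tau^3$. If $d$ code points have inner product below
$-1/2$ with a given point, the squared norm of their sum lies between $d^2/4$
and $d+d^2s$, whence $d\le8$. Passing to a subcode of size at least $M/9$, we
may assume that all inner products are at least $-1/2$. We may also assume
\eqref{eq:large}, since otherwise the theorem holds.

Put $u=c_2\tau^2/(4\ell)$ and let $|z(v_0)|\le\sqrt u$. Then
$\Lambda(2\xi)\le(2+o(1))u$. The bound $Q\le e^{3n\tau^{5/2}}$ and
\eqref{eq:tail} give
$$
 \E|\Theta|^2\le Qe^{n\Lambda(2\xi)}+e^{2n|\xi|-k}\le e^{3nu}.
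$$
By Lemma \ref{lem:dual}, $|\E\Theta|\le e^{-2nu}$.

Now repeat the construction with $c_0=c_2/4$. This changes $g$, $t_-$ and
$\Phi$, but it does not affect the last inequality or the conclusion of
\eqref{eq:tail}. At a point $v_0$ of the upper semicircle where $\phi>0$,
$$
 |\Phi(\rho)e^{ng}|=e^{n(\phi-\Lambda(\xi))}\,|\E[\Theta\one_{t_-<t\le s}]|
 \le e^{nu}\big(e^{-2nu}+e^{n|\xi|-k}\big)\le1 .
$$
The lower semicircle follows by conjugation. Lemma \ref{lem:master} gives
$1\lesssim D$. Since $\ell\bar\phi$ has order $\tau^{5/2}\ell^{-1/2}$, the
theorem follows from \eqref{eq:D}.
\end{proof}

{\em Remark 1.} For integer $k=\tau n$, the row sums give
$\lambda_{\max}(S_{k-1})\le\lambda(\tau)+O(n^{-1/2})$. The first step of the
proof leaves more room than this, so the conclusion of Theorem \ref{thm:main}
holds under the hypothesis of Theorem \ref{thm:bn} for
$n^{1-1/A}\le k\le\tau_0n$.

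\medskip
We now compare the bound with the linear program. Its optimum $\LP(X,s)$ is
the infimum of $F(1)/F_0$ over the polynomials $F=\sum F_pG_p$ such that
$F_0>0$, all $F_p\ge0$, and $F\le0$ on the support of $\mu$ in $[-1,s]$. One
more assumption is needed.

\smallskip\noindent
(C) For some constant $C_0$ and all $t$ in a fixed neighborhood of $0$, we
have $\mu[t,t+C_0/n]\gtrsim e^{-nI(t)}$, and $\mu[t,1]\lesssim e^{-nI(t)}$ if
$t>0$. Also $N_p\gtrsim\binom nj$ whenever $p\ge j$ and $j/n$ is small.

\begin{theorem}\label{thm:lp}
Assume {\rm(A)}, {\rm(B)} and {\rm(C)}. There are $\tau_0,A>0$ such that for
$0<\tau\le\tau_0$ and $n\ge\tau^{-A}$,
$$
 \frac1n\log\LP(X,\lambda(\tau))\ge R(\tau)-O(\tau^3\ell).
$$
\end{theorem}

\begin{proof}
After replacing $\tau$ by $\tau-\tau^3$, we may assume that $F$ is feasible at
the threshold $\lambda+\tau^3$. Normalize it by $\int|F|\,d\mu=1$. Then
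$0<F_0\le1$, and the region $t>\lambda+\tau^3$ carries at least half of this
integral. Suppose that $\log F(1)\le n(R-C_1\tau^3\ell)$ with a large constant
$C_1$. We will show that this region carries almost none of it.

Let $\tilde F=\sum_{p\le3k}F_pG_p$. We have $F(1)\le e^{(1+o(1))k\ell}$, while
$N_p\ge e^{(3-o(1))k\ell}$ for $p>3k$. So $\int|F-\tilde F|\,d\mu\prec1$.

For $p\le3k$ use the formula $G_p(z)=\det(z-S_{p-1})/\det(1-S_{p-1})$, and put
$x=p/n$. By (B), the matrix $S_{p-1}$ has norm $O(a)$. Up to $O(n\tau^3)$, the
traces of its first three powers are $n\kappa x^2/2$, $nx^2$ and $0$. Hence
$|G_p(z)|\le1$ for $|z|\le1/2$, and for $1/2\le|z|\le2$,
$$
 \tfrac1n\log|G_p(z)|=x\log|z|
 +\tfrac12x^2\Re\big(\kappa(1-z^{-1})+1-z^{-2}\big)+O(\tau^3).
$$
In the same range
$\Re m_0=\delta_0\log|z/a|-\tau^2\Re(\kappa z+z^2)+O(\tau^3)$. Write
$\Delta=x-2\tau$, and note that $\Re(z^j-z^{-j})=0$ when $|z|=1$. Lemma
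\ref{lem:U}(c) now gives
$$
 \tfrac1n\log|G_pe^{-n(V+m_0)}|=-R+\Delta\log|z|
 +O\big(\tau|\Delta|+\tau^2\big|\log|z|\big|+\tau^3\ell\big).
$$
This is at most $-R+O(\tau^3\ell)$ on one of the curves $|z|=1/2,\,1,\,2$.
Indeed, take $|z|=1$ if $|\Delta|$ is at most a large multiple of $\tau^2$,
and otherwise take the curve on which $\Delta\log|z|<0$.

Next we bound $f=\tilde Fe^{-nI}$ on $[\lambda_-,\lambda]$. Fix a small
constant $r>0$. On the rectangle $|\Re z|\le r$, $|\Im z|\le\sqrt\tau$ we have
$|f|\le e^{2k\ell}$, and $|f|\le1$ where $|\Re z|\ge r/2$. Suppose that
$f_*=\max_{[-r,r]}|f|>1$. The maximum principle gives
$|f|\le f_*\exp(2n\sqrt\tau\,\ell\,|\Im z|)$, and Cauchy's estimate gives
$|f'|=O(n\sqrt\tau\,\ell)f_*$ on $[-0.9r,0.9r]$. Thus $|f|\ge f_*/2$ on an
interval of length $C_0/n$, and $f_*\lesssim\int|\tilde F|\,d\mu\le2$ by (C).
In all cases $f_*\lesssim1$.

By Lemma \ref{lem:U}(a), the function $\tilde F(z(v))e^{-n(V+m_0)}$ has
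modulus $\lesssim1$ on $|v|=a$. Multiply it by a bounded power of $v/a$ to
make it single-valued. Apply Cauchy's formula at a point $v\in(0,a)$ with
$\lambda+\tau^3\le z\le\tau^{1/3}$. The outer contour is $|v|=a$, and the
inner contour for each term $F_pG_p$ is the curve chosen above. Since
$\sum F_p=F(1)$, for large $C_1$ we obtain
$$
 |f(z)|\lesssim e^{n(V+m_0-I(z))}\prec1 .
$$
The last step holds because $m_0\le0$ on $(0,a)$, while $V-I(z)$ vanishes at
$z=\lambda$ and has $z$-derivative $P(v)-P(a^2/v)\le-\frac12(a^2/v-v)$.
By (C), the integral of $|\tilde F|$ over $[\lambda+\tau^3,\tau^{1/3}]$ is
$\prec1$. Its integral over $t>\tau^{1/3}$ is
$\lesssim F(1)e^{-n\tau^{2/3}/3}\prec1$. This is the required contradiction.
\end{proof}

Since $\lambda=(2+o(1))\sqrt\tau$, Theorems \ref{thm:main} and \ref{thm:lp}
together give \eqref{eq:intro}.

\medskip
{\em Remark 2.} For the Hamming space and the sphere at fixed $\tau$, Theorem
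\ref{thm:lp} estimates an exponent that is known exactly from \cite{sal2}. We
include it to cover the Johnson space and the range in which $\tau$ tends to
zero with $n$.

\subsection*{3. Examples}
We verify the assumptions in the classical spaces. The entries of $S_k$ are
listed in \cite[Section 3]{bn}, up to the normalization of $t$. The estimates
of $\mu$ in (C) follow from Stirling's formula. Throughout this section
$\tau\le\tau_0$ and $n\ge\tau^{-A}$, and
$h_2(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.

\subsubsection*{\bf 3.1. \em Binary codes}
Take $X=\{\pm n^{-1/2}\}^n$, so that Hamming distance $d$ corresponds to
$t=1-2d/n$. Let $I'(t)=\operatorname{artanh}t$. Then
$K_\rho=\prod_i(1+n\rho x_iy_i)$, which proves (A). We have
$$
 a=\sqrt{\tau(1-\tau)},\qquad b=0,\qquad y=\sqrt{\tau/(1-\tau)},\qquad H=h_2 .
$$
The factorization $1\pm z=(1-\tau)(1\pm yv/a)(1\pm ya/v)$ gives \eqref{eq:P}
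with $P=\operatorname{artanh}(yv/a)$. Thus a binary code of distance at least
$n(1/2-\sqrt{\tau(1-\tau)})$ satisfies
$$
 \frac1n\log M\le h_2(\tau)-\tau^2-c\,\tau^{5/2}\ell^{-1/2}.
$$
For Theorem \ref{thm:lp} we pass to the words of even weight. There the zonal
polynomials are the $G_p$ with $p\le n/2$, and $N_p\ge\frac12\binom np$, so
(C) holds. At even distances $G_{n-p}=G_p$. A feasible polynomial for the
whole cube therefore restricts to a feasible one, with the same $F(1)$ and
with constant term $F_0+F_n\ge F_0$. So Theorem \ref{thm:lp} holds for the
whole cube as well.

\subsubsection*{\bf 3.2. \em Constant-weight codes}
Fix a rational $\omega\in(0,1/2]$ and consider words of weight $\omega n$. Put
$\Omega=\omega(1-\omega)$, and map each coordinate $e\in\{0,1\}$ to
$(e-\omega)/\sqrt{n\Omega}$. Hamming distance $2d$ corresponds to
$t=1-d/(n\Omega)$. The patterns $11$, $10$, $01$, $00$ occur in a pair of
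words with frequencies
$$
 \omega^2+\Omega t,\qquad \Omega(1-t),\qquad \Omega(1-t),\qquad
 (1-\omega)^2+\Omega t .
$$
Let $I(t)$ be the relative entropy of this distribution with respect to the
one at $t=0$. Again $K_\rho=\prod_i(1+n\rho x_iy_i)$, and
$$
 I'(t)=\Omega\log\frac{(t+\frac\omega{1-\omega})(t+\frac{1-\omega}\omega)}{(1-t)^2},
 \qquad \kappa=\frac{(1-2\omega)^2}\Omega .
$$
The function $I$ is even when $\omega=1/2$, so (A) holds. The limits of the
matrix entries are
$$
 a=\frac{(\omega-\tau)(1-\omega-\tau)\sqrt{\tau(1-\tau)}}{\Omega(1-2\tau)^2},
 \qquad b=\frac{\kappa\tau(1-\tau)}{(1-2\tau)^2}.
$$
Put $y=\sqrt{\tau/(1-\tau)}$ and
$y_\pm=y\big(\frac{1-\omega-\tau}{\omega-\tau}\big)^{\pm1}$. Direct
substitution shows that
$$
 1-b=a(y+1/y),\qquad
 b+\Big(\frac\omega{1-\omega}\Big)^{\pm1}=a(y_\pm+1/y_\pm).
$$
Hence $H=h_2$. Since $y_+y_-=y^2$ and $a\Omega(y_++y_-+2y)=\tau$, relation
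\eqref{eq:P} holds with
$$
 P(v)=\Omega\log\frac{(1+y_+v/a)(1+y_-v/a)}{(1-yv/a)^2}.
$$
Finally, $N_p=\frac{n-2p+1}{n-p+1}\binom np$ for $p\le\omega n$, which gives
(C).

\begin{theorem}
Fix a rational $\omega\in(0,1/2]$. Let $\tau\le\tau_0$ and $n\ge\tau^{-A}$,
with all constants depending on $\omega$. Every binary code of weight
$\omega n$ and Hamming distance at least
$2n(\omega-\tau)(1-\omega-\tau)/(1+2\sqrt{\tau(1-\tau)})$ satisfies
$$
 \frac1n\log M\le h_2(\tau)-(1+\kappa)\tau^2+\kappa\tau^{5/2}\ell
 -c\,\tau^{5/2}\ell^{-1/2}.
$$
The optimum of Delsarte's program for these parameters is at least
$M\exp(\frac c2n\tau^{5/2}\ell^{-1/2})$.
\end{theorem}

\subsubsection*{\bf 3.3. \em Spherical codes}
For $X=S^{n-1}$ take $I(t)=-\frac12\log(1-t^2)$. Then $K_\rho$ is Mehler's
kernel at the points $\sqrt n\,\bfx$ and $\sqrt n\,\bfy$, and its expansion in
Hermite polynomials proves (A). Here
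$$
 a=\frac{\sqrt{\tau(1+\tau)}}{1+2\tau},\qquad b=0,\qquad
 y=\sqrt{\frac\tau{1+\tau}}.
$$
The expansion $1/(1\mp z)=(1+2\tau)\sum_{j\in{\mathbb Z}}y^{|j|}(\pm v/a)^j$
gives \eqref{eq:P} with
$$
 P(v)=(1+2\tau)\frac{yv/a}{1-(yv/a)^2}.
$$
Also $N_p\ge\binom{n+p-2}p$, so (C) holds. A spherical code with inner
products at most $2\sqrt{\tau(1+\tau)}/(1+2\tau)$ therefore satisfies
\begin{equation}\label{eq:sphere}
 \frac1n\log M\le(1+\tau)\log(1+\tau)-\tau\log\tau-\tau^2
 -c\,\tau^{5/2}\ell^{-1/2},
\end{equation}
and Theorem \ref{thm:lp} applies.

\subsubsection*{\bf 3.4. \em Codes in projective spaces}
Consider lines in a real, complex or quaternionic space of real dimension $n$,
such that unit vectors on distinct lines satisfy
$|(\bfx,\bfy)|\le2\sqrt{\tau(1+\tau)}/(1+2\tau)$. Choosing one unit vector on
each line produces a code in $S^{n-1}$, so \eqref{eq:sphere} holds. In the
real case this is again below the optimum of the linear program. Indeed, a
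feasible polynomial is then even in $t$, so a quarter of its absolute mass
lies to the right of the threshold, and this suffices in the proof of Theorem
\ref{thm:lp}. We make no comparison with the linear program in the other two
cases.

\medskip
In all the examples the leading term $\tau\log(1/\tau)$ of the classical
bounds is unchanged. The order of the gain is set by Lemma \ref{lem:dual},
which adds about $\ell/\tau$ code points. We do not know whether shorter sums
can be used.

\end{document}
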